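# Matching Dense Projections via a Single Balanced Feature Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feature agglomeration reduces dimension by summing features within clusters, and so keeps sparse data sparse. The DEFRAG method of Jalan and Kar obtains its clusters by cutting a perfectly balanced binary tree at a chosen depth. We ask whether one such tree can be as accurate as a dense projection at every depth, and show that it can. For every data matrix with singular values $\sigma_i$, we construct a perfectly balanced tree whose $K$ plain cluster sums reproduce all unit-norm linear models with squared error $O(K^{-1}\sum_{i>cK}\sigma_i^2)$, simultaneously for $K=1,2,4,\dots$. Up to constants this is the bound for Gaussian projections, and it has the order of the PCA error for square-summable power-law spectra. If each feature may be given one fixed sign, every level also preserves the regularized Gram matrix at the Gaussian rate. Preserving it for all regularization parameters at once costs a power of a logarithm, with critical exponent $1/2$. The constructions are deterministic and take polynomial time.

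## 1 Introduction

Extreme classification datasets have millions of sparse features, which PCA and Gaussian projections would turn into dense ones. DEFRAG [Jalan and Kar, 2019] avoids this by halving the feature set recursively and summing the features in each leaf. The depth of the tree trades accuracy for speed.

The guarantee given for DEFRAG concerns one partition and is stated in terms of its clustering error. It leaves open whether a good balanced *tree* exists, and how good it can be compared with the dense methods it replaces. Three restrictions stand in the way.

1) **Nesting**: a coarse cluster is a union of finer ones, so it inherits their losses. A constant-factor loss per level compounds to a power of the dimension.

2) **Balance**: an important feature cannot have a cluster to itself, and a noisy feature cannot be dropped.

3) **No weights**: features cannot be rescaled, although sparsification methods depend on rescaling.

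We show that a tree obeying all three restrictions still attains the guarantee of a dense Gaussian projection, up to constant factors.

**Our Contributions.**

1) We give an algorithm, NESTAG, that builds a balanced hierarchy with one sign per feature. It preserves any family of matrices, each at its own level and accuracy, provided each level separately respects a budget (Theorem 2). No condition couples different levels.

2) We deduce that plain, unsigned sums along one balanced tree attain the Gaussian error bound at every level, for every dataset (Theorem 3).

3) With signs, every level preserves the regularized Gram matrix, and hence the optimal value of training, whatever the labels (Theorem 4, Corollary 5).

4) We prove lower bounds for the budget, the logarithmic exponent and the error bound. All three hold already for a single level (Theorem 6).

## 2 Problem Formulation and Notation

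The feature matrix is $X=[x^1,\dots,x^n]\in\mathbb R^{d\times n}$, with singular values $\sigma_1\ge\sigma_2\ge\cdots$. We take $d$ to be a power of two, adding zero features if necessary.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbf 1$ for the all-ones vector. The letters $c,C$ denote positive absolute constants that may change between occurrences. The *effective dimension* at regularization $\lambda$ is $d_\lambda=\sum_{i:\sigma_i>0}\sigma_i^2/(\sigma_i^2+\lambda)$. Running times refer to real arithmetic, with eigendecomposition as a primitive.

**Balanced Hierarchies.** A *balanced hierarchy* is an ordering of the features. For $K\in\{1,2,4,\dots,d\}$, its *level* $K$ is the partition into $K$ consecutive clusters of size $d/K$. Let $A_K\in\{0,1\}^{K\times d}$ have the cluster indicators as rows, so that $A_Kx$ is the agglomerated vector. A *signed hierarchy* also fixes one sign per feature, shared by all levels. Its matrices $S_K$ are the $A_K$ with columns multiplied by these signs. Neither map increases the number of nonzero coordinates of a vector.

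A *signed pairing* of $N$ coordinates is a matrix $R\in\mathbb R^{(N/2)\times N}$ with one row $e_a\pm e_b$ for each pair of a perfect matching.

**Distortion.** The distortion of a linear map $A\in\mathbb R^{K\times d}$ is
$$\Delta(A)=\max_{\|w\|\le1}\ \min_{\tilde w\in\mathbb R^K}\|X^\top w-(AX)^\top\tilde w\| .$$
Its least possible value is $\sigma_{K+1}$, attained by PCA. A Gaussian map satisfies, with constant probability [Halko et al., 2011],
$$\Delta(A)^2\le \frac CK\sum_{i>cK}\sigma_i^2. \tag{1}$$

**Requests.** A *request* $(V,k,K,\varepsilon)$ consists of a matrix $V$ with $d$ rows, a size $k\ge1$, a level $K$ and a tolerance $\varepsilon\in(0,1]$, where $\|V\|\le1$ and $\|V\|_F^2\le k$. A signed hierarchy *meets* it if
$$\|V^\top S_K^\top S_KV-V^\top V\|\le\varepsilon .$$
If $V$ has $k$ orthonormal columns, this says that $S_K$ is a subspace embedding.

## 3 Related Works

**Feature Hierarchies.** Jalan and Kar [2019] bound the error of a tied model by within-cluster Euclidean errors. Treelets [Lee et al., 2008] and Haar scattering [Chen et al., 2014] also merge similar features in pairs. Hierarchies that are near-optimal at all levels are known for center-based clustering objectives [Dasgupta and Long, 2005; Lin et al., 2010]. Those results impose no balance and do not concern linear models.

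**Hashing and Sketching.** A signed partition is a feature hashing or CountSketch matrix [Weinberger et al., 2009; Clarkson and Woodruff, 2013]. Chosen obliviously, it needs $\Omega(k^2)$ rows to embed $k$ dimensions [Nelson and Nguyễn, 2013]. Data-dependent versions do better by isolating high-leverage coordinates [Li et al., 2023], which gives up balance. These results treat one target dimension.

**Feature Selection.** Weighted selection meets one request with $O(k/\varepsilon^2)$ features, as many as a Gaussian map uses [Batson et al., 2012; Cohen et al., 2016]. The analogue of (1) for sampling is due to Dolbeault et al. [2023]. Selection discards most features and reweights the rest. We borrow from this literature the head-and-tail argument behind (1), and the idea of repeated halving with geometrically summable errors [Nitzan et al., 2016].

**Matrix Discrepancy.** The Kadison–Singer theorem [Marcus et al., 2015] has variance-sensitive forms [Kyng et al., 2020; Bownik, 2023] and a counterpart for permutations [Marcus et al., 2018]. Polynomial-time signing algorithms were recently found by Ezeunala and Jiang [2026], Kathuria [2026] and Song and Yue [2026]. For summands of rank $r$, the bound in terms of operator norms has an unavoidable factor $\sqrt{\log r}$; see [Bansal, 2026]. In our setting $r$ grows with the number of requests. We avoid this factor by weighting the rank-one terms individually (Lemma 7). The proof adapts the walk, potential and trace argument communicated by Bansal.

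To our knowledge, guarantees of Gaussian order were not previously known for nested, exactly balanced agglomeration, with or without signs.

## 4 Nested Feature Agglomeration

**NESTAG: NESTed AGglomeration.** The tree is built from the leaves upward. Each round pairs the current super-features and replaces each pair by its sum or difference. A request for a much coarser level has many rounds ahead of it, so it is given a small tolerance in the current round.

> **Algorithm 1** NESTAG
>
> **Input:** requests $(V_\ell,k_\ell,K_\ell,\varepsilon_\ell)$ and a small absolute constant $\eta$.
>
> 1. Set $S_d=I$.
> 2. For $N=d,d/2,\dots,2$:
>    - For each $\ell$ with $K_\ell<N$, form $S_NV_\ell/\sqrt2$ and set $\delta_\ell=\eta\,\varepsilon_\ell(K_\ell/N)^{1/4}$.
>    - Find a signed pairing $R$ for these matrices and tolerances (Lemma 1).
>    - Set $S_{N/2}=RS_N$.

The supports of the rows form a perfectly balanced tree. Each row of $S_K$ agrees, up to an overall sign, with the restriction of the single row of $S_1$ to its support. Row signs do not affect $S_K^\top S_K$, so the output is a signed hierarchy.

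**Removing the Signs.** To obtain plain sums, first pair the features and take differences. This gives a matrix $D\in\mathbb R^{(d/2)\times d}$ with rows $e_a-e_b$. Then run NESTAG on the $d/2$ differences. Once the signs are fixed, every pair has one positive and one negative member. List the positive members in the order of the tree, followed by the negative members in the same order. In the resulting balanced hierarchy,
$$\text{each row of }S_{K/2}D\text{ is a difference of two rows of }A_K. \tag{2}$$

**Time Complexity.** There are $\log_2d$ rounds, each using $O(\log d)$ calls to the signing routine of Appendix A and one bipartite matching. All constructions below are therefore deterministic and polynomial in the input size. The constants and the degree are large, and we make no claim of practical efficiency.

## 5 Performance Guarantees

The results rest on a lemma about a single round. It makes no incoherence assumption and does not depend on the number of matrices. Proofs are in Appendix B.

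**Lemma 1.** *Let $N\ge2$ be a power of two. Let the matrices $V_\ell$ have $N$ rows and satisfy $\|V_\ell\|\le1$ and $\|V_\ell\|_F^2\le k_\ell$, where $k_\ell\ge1$. If $\sum_\ell k_\ell/\delta_\ell^2\le N/8$, one can find a signed pairing $R$ such that, for every $\ell$, the matrix $H_\ell=V_\ell^\top(R^\top R-I)V_\ell$ satisfies*
$$\|H_\ell\|\le C\delta_\ell,\qquad |\operatorname{tr}H_\ell|\le C\delta_\ell k_\ell .$$

**Theorem 2.** *There is an absolute constant $c_1>0$ such that NESTAG meets every finite family of requests satisfying*
$$\sum_{\ell:\,K_\ell=K}\frac{k_\ell}{\varepsilon_\ell^2}\le c_1K\qquad\text{for each level }K. \tag{3}$$

For a model $w$ and a level $K$, let $w^\perp$ be $w$ minus its mean on each cluster.

**Theorem 3.** *For every $X$ one can find a balanced hierarchy such that, for every level $K$ and every $w\in\mathbb R^d$, some $\tilde w\in\mathbb R^K$ satisfies*
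$$\sum_{i=1}^n\big(w^\top x^i-\tilde w^\top A_Kx^i\big)^2\le\|w^\perp\|^2\cdot\frac CK\sum_{i>cK}\sigma_i^2 .$$
*In particular, (1) holds for all the $A_K$ simultaneously.*

**Comparison with PCA.** If $\sigma_i\asymp i^{-\alpha}$ with $\alpha>1/2$, then every level $K<d$ has distortion $O_\alpha(\sigma_{K+1})$. If $X$ has rank $r$, every level with $K\ge Cr$ is lossless. The theorem also bounds the change in any Lipschitz loss, which is the quantity considered by Jalan and Kar.

**Comparison with Clustering.** Minimizing clustering error does not give this guarantee. Take $n=3$ and the $2K$ feature vectors $(2j,1,0)$ and $(2j,0,1)$, for $j\in[K]$. The optimal balanced $K$-clustering pairs the two features with the same $j$. This makes the second and third data points identical, although their supports were disjoint. Theorem 3 gives zero distortion once $K\ge C$.

Theorem 3 says that a good tied model exists. With signs, regularized training is preserved as well.

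**Theorem 4.** *Fix $\beta>1/2$, and let $c,C$ depend on $\beta$. For every $X$ one can find a signed hierarchy such that, for every level $K$ and every $\lambda\ge0$ with $1\le d_\lambda\le cK$,*
$$-\varepsilon(X^\top X+\lambda I)\preceq (S_KX)^\top S_KX-X^\top X\preceq\varepsilon(X^\top X+\lambda I) \tag{4}$$
*holds with $\varepsilon=C\sqrt{d_\lambda/K}\,\log^\beta(K/d_\lambda)$. If one such value $\lambda_K$ is specified in advance for each level, one can also ensure $\varepsilon=C\sqrt{d_{\lambda_K}/K}$ for these values.*

**Corollary 5.** *Suppose (4) holds with $\lambda>0$ and $\varepsilon\le1/2$. Let $\mathcal L:\mathbb R^n\to[0,\infty)$ be convex with a 1-Lipschitz gradient. Let $\mathrm{OPT}$ be the minimum of $\mathcal L(X^\top w)+\frac\lambda2\|w\|^2$, and let $\alpha$ be the gradient of $\mathcal L$ at the optimal scores. Define $\widetilde{\mathrm{OPT}}$ and $\tilde\alpha$ in the same way from $S_KX$. Then*
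$$|\widetilde{\mathrm{OPT}}-\mathrm{OPT}|\le2\varepsilon\,\mathrm{OPT},\qquad\|\tilde\alpha-\alpha\|\le3\varepsilon\sqrt{\mathrm{OPT}} .$$

**Label Independence.** The hierarchy does not depend on $\mathcal L$, so one tree serves any number of one-vs-all problems. For the squared hinge loss $\frac12\sum_i(1-y_iz_i)_+^2$, the entries of $\alpha$ are the signed margin violations.

## 6 Lower Bounds

The following bounds involve one level only, so none of the losses they exhibit is caused by nesting. Proofs are in Appendix C.

**Theorem 6.**

*(a) Let $d=2K$. Suppose integers $k_\ell\ge2$ and tolerances $\varepsilon_\ell\le1/2$ satisfy $\sum_\ell k_\ell/\varepsilon_\ell^2\ge6K$. Then there are requests at level $K$ with these parameters that no signed hierarchy meets simultaneously.*

*(b) Let $d=2K=4^h$ with $h\ge2$. There is an $X$ such that, for every signed hierarchy, there is a $\lambda$ with $1\le d_\lambda\le C\sqrt K$ for which (4) forces $\varepsilon\ge c\sqrt{(d_\lambda/K)\log K}$.*

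*(c) Let $X=\operatorname{diag}(T,1,\dots,1)$. As $T\to\infty$, every partition into $K$ equal clusters has $\Delta^2\ge d/K-1-o(1)$.*

By (a), condition (3) is optimal up to its constant among conditions that do not involve $d$. By (b), Theorem 4 fails for $\beta<1/2$. By (c), the bound of Theorem 3 is attained up to a constant whenever $C\le K\le d/2$.

Parts (a) and (b) concern the finest nontrivial level. We do not determine the optimal budget when $d/K$ is large.

## References

- N. Bansal. A simple walk for algorithmic Kadison–Singer. arXiv:2612.50729, 2026.
- J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.
- M. Bownik. On Akemann–Weaver conjecture. arXiv:2303.12954, 2023.
- X. Chen, X. Cheng, S. Mallat. Unsupervised deep Haar scattering on graphs. *NeurIPS*, 2014.
- K. Clarkson, D. Woodruff. Low rank approximation and regression in input sparsity time. *STOC*, 2013.
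- M. Cohen, J. Nelson, D. Woodruff. Optimal approximate matrix product in terms of stable rank. *ICALP*, 2016.
- S. Dasgupta, P. Long. Performance guarantees for hierarchical clustering. *JCSS*, 2005.
- M. Dolbeault, D. Krieg, M. Ullrich. A sharp upper bound for sampling numbers in $L_2$. *Appl. Comput. Harmon. Anal.*, 2023.
- E. Ezeunala, H. Jiang. Kadison–Singer in deterministic polynomial time. arXiv:2609.17266, 2026.
- N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. *SIAM Review*, 2011.
- A. Jalan, P. Kar. Accelerating extreme classification via adaptive feature agglomeration. *IJCAI*, 2019.
- T. Kathuria. A walk from free probability to matrix discrepancy II. arXiv:2609.18913, 2026.
- R. Kyng, K. Luh, Z. Song. Four deviations suffice for rank 1 matrices. *Adv. Math.*, 2020.
- A. Lee, B. Nadler, L. Wasserman. Treelets: an adaptive multi-scale basis for sparse unordered data. *Ann. Appl. Stat.*, 2008.
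- Y. Li, H. Lin, S. Liu, A. Vakilian, D. Woodruff. Learning the positions in CountSketch. *ICLR*, 2023.
- G. Lin, C. Nagarajan, R. Rajaraman, D. Williamson. A general approach for incremental approximation and hierarchical clustering. *SIAM J. Comput.*, 2010.
- A. Marcus, D. Spielman, N. Srivastava. Interlacing families II. *Ann. of Math.*, 2015.
- A. Marcus, D. Spielman, N. Srivastava. Interlacing families IV. *SIAM J. Comput.*, 2018.
- J. Nelson, H. Nguyễn. Sparsity lower bounds for dimensionality reducing maps. *STOC*, 2013.
- S. Nitzan, A. Olevskii, A. Ulanovskii. Exponential frames on unbounded sets. *Proc. AMS*, 2016.
- Z. Song, S. Yue. Polynomial time algorithms for the Kadison–Singer problem. arXiv:2609.19794, 2026.
- K. Weinberger, A. Dasgupta, J. Langford, A. Smola, J. Attenberg. Feature hashing for large scale multitask learning. *ICML*, 2009.

## A Algorithmic Details from §4

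### A.1 Choosing Signs

**Lemma 7.** *Consider finitely many terms $s$, each with a vector $v_s$, a sign $\tau_s$, a weight $\omega_s>0$ and a variable $i(s)$. Suppose the weights of the terms of each variable sum to at most $1$. Then one can find $\xi_i\in\{\pm1\}$ in deterministic polynomial time with*
$$\Big\|\sum_s\tau_s\xi_{i(s)}v_sv_s^\top\Big\|\le C\,\Big\|\sum_s\frac{\|v_s\|^2}{\omega_s}v_sv_s^\top\Big\|^{1/2}.$$

Weights proportional to $\|v_s\|^2$ within each variable give the trace-weighted signing bound of Bownik [2023], up to a constant. We need other weights. The main change from Bansal's walk is that each term has its own slack and may leave the walk before its variable is fixed.

*Proof.* **Normalization.** Replace each term by two terms of the same weight, namely $(v_s,0)$ with sign $\tau_s$ and $(0,v_s)$ with sign $-\tau_s$. It now suffices to bound the largest eigenvalue.

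Let $M$ be the number of terms, and replace $\omega_s$ by $(\omega_s+1/M)/1000$. The weights of a variable now sum to at most $0.003$, and the right-hand side has grown by at most a constant factor. Rescale the vectors so that $\sum_s\omega_s^{-1}\|v_s\|^2v_sv_s^\top\preceq I$, which implies $\|v_s\|\le1$. Discard the terms with $\|v_s\|^2<1/M$, which contribute at most $1$ in total. We bound the largest eigenvalue of the rest by $5$.

**The state.** We maintain $\xi_i\in[-1,1]$ and numbers $y_s$. Write $\xi_s=\tau_s\xi_{i(s)}$ and
$$G=\Big(5I-\sum_sy_sv_sv_s^\top\Big)^{-1},\quad q_s=v_s^\top Gv_s,\quad g_s=\frac{3-\xi_s^2}{\omega_s},\quad r_s=y_s-\xi_s-g_sq_s .$$
A term is *open* until $y_s=1$ or $|\xi_s|=1$, after which $y_s$ stays fixed. Only variables with an open term move. We keep $G\succ0$ and $r_s>0$ for open terms, using the potential $\Phi=\sum_{s\text{ open}}1/r_s$.

Initially $\xi=0$ and $y_s=\min\{1,2\|v_s\|^2/\omega_s\}$. Then $0\prec G\preceq I/3$, so open terms have $r_s\ge\|v_s\|^2/\omega_s\ge1/M$. Thus $\Phi\le M^2$.

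When no open term remains, every term of a fractional variable has $y_s=1$. Round these variables arbitrarily. Then $\xi_s\le y_s$ for all $s$, and hence $\sum_s\xi_sv_sv_s^\top\prec5I$, as required.

**A step.** Suppose $\nu\ge1$ variables have an open term. From now on $s$ ranges over open terms. Put $g_s'=-2\xi_s/\omega_s$. Since $r_s>0$ and $g_s\ge2/\omega_s$,
$$g_sq_s\le2,\qquad q_s/\omega_s\le1,\qquad|g_s'|q_s\le2. \tag{5}$$
For velocities $h_i$ and $z_s$, move along
$$\xi_i(t)=\xi_i+th_i,\qquad y_s(t)=y_s+tz_s-\frac{t^2q_sz_s^2}{40\,\omega_s}.$$
Let $h_s=\tau_sh_{i(s)}$, $Z=\sum_sz_sv_sv_s^\top$ and $Z'=\sum_s(q_sz_s^2/\omega_s)v_sv_s^\top$. Expanding the inverse gives
$$q_s(t)=q_s+t\dot q_s+t^2(p_s-p_s'/40)+O(t^3),$$
where
$$\dot q_s=v_s^\top GZGv_s,\qquad p_s=v_s^\top GZGZGv_s,\qquad p_s'=v_s^\top GZ'Gv_s .$$
Cauchy–Schwarz gives $\dot q_s^2\le q_sp_s$.

Require each $r_s$ to be stationary, that is, $z_s=(1+g_s'q_s)h_s+g_s\dot q_s$. This is one linear equation per open term, so the solutions $(h,z)$ form a space of dimension at least $\nu$. On this space, (5) gives
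$$\frac{q_sz_s^2}{\omega_s}\le\frac{18q_sh_s^2}{\omega_s}+4g_sp_s,\qquad|g_s'h_s\dot q_s|\le\frac{q_sh_s^2}{2\omega_s}+g_sp_s .$$
The coefficient of $t^2$ in $r_s(t)$ is therefore
$$-\frac{q_sz_s^2}{40\omega_s}+\frac{q_sh_s^2}{\omega_s}-g_s'h_s\dot q_s-g_sp_s+\frac{g_sp_s'}{40}\ \ge\ \frac{q_sh_s^2}{20\omega_s}-3g_sp_s+\frac{g_sp_s'}{40}.$$

Let $W=\sum_sg_sr_s^{-2}Gv_sv_s^\top G$, and define the quadratic forms
$$Q(z)=\operatorname{tr}(WZGZ),\qquad Q'(z)=\sum_s\frac{q_s\,v_s^\top Wv_s}{\omega_s}z_s^2 .$$
Then $\Phi(t)$ has no linear term, and its coefficient of $t^2$ is at most
$$-\sum_s\frac{q_sh_s^2}{20\omega_sr_s^2}+3Q(z)-\frac{Q'(z)}{40}. \tag{6}$$
The form $Q$ is positive semidefinite, $Q'$ is diagonal and positive definite, and $Q_{ss}=\omega_sQ'_{ss}$. Hence $Q'^{-1/2}QQ'^{-1/2}$ has trace at most $0.003\nu$, and fewer than $\nu$ of its eigenvalues exceed $1/240$. So the solution space contains a unit vector $(h,z)$ with $Q(z)\le Q'(z)/240$. For this vector, the last two terms of (6) sum to at most $-Q'(z)/80$.

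**The step size.** We have $y_s\ge-1$ for all terms, so $G\succeq I/(M+5)$ and $q_s\ge1/(M(M+5))$. Also $r_s\le2$ and $v_s^\top Wv_s\ge g_sr_s^{-2}q_s^2$. Hence (6) is at most $-1/\mathrm{poly}(M)$.

For open terms, $v_sv_s^\top\preceq q_sG^{-1}\preceq G^{-1}$, $g_s\le3000M$ and $r_s\ge1/\Phi\ge M^{-2}$. On an interval of length $1/\mathrm{poly}(M)$, therefore, $G$ and the slacks change by at most a factor of two, and the first three derivatives of $\Phi$ are at most $\mathrm{poly}(M)$.

Take a step of sufficiently small length $1/\mathrm{poly}(M)$, stopping early if a term closes. No step increases $\Phi$, a full step decreases it by $1/\mathrm{poly}(M)$, and at most $M$ steps stop early. The walk ends after polynomially many steps. ∎

### A.2 Shortening Lists

The next lemma is the usual halving consequence of a signing theorem.

**Lemma 8.** *Consider finitely many lists, each consisting of $L$ positive semidefinite matrices of trace at most $\theta$, where $L$ is a power of two. Let $\Gamma_L$ be the sum of the list averages, and suppose $\|\Gamma_L\|\le3$. For every power of two $L'$ with $\max\{1,\theta\}\le L'\le L$, one can find sublists of length $L'$ with $\|\Gamma_{L'}-\Gamma_L\|\le C\sqrt{\theta/L'}$.*

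*Proof.* Pair the entries within each list. Keeping one entry of each pair $(B_i,B_i')$ changes $\Gamma_L$ by $\sum_i\xi_i(B_i-B_i')/L$. Decompose $B_i/L$ and $B_i'/L$ into rank-one terms $v_sv_s^\top$, and take $\omega_s=L\|v_s\|^2/(2\theta)$. Lemma 7 gives
$$\|\Gamma_{L/2}-\Gamma_L\|\le C\sqrt{\theta\|\Gamma_L\|/L}.$$
Thus $\|\Gamma\|^{1/2}$ grows by at most $C\sqrt{\theta/L}$ in this step. Repeat down to length $L'$. Summing a geometric series shows first that all the norms stay bounded, and then that the total error is at most $C\sqrt{\theta/L'}$. ∎

### A.3 The Initial Differences

**Lemma 9.** *There is an absolute constant $c_2\in(0,1)$ with the following property. For every subspace $E\perp\mathbf 1$ of $\mathbb R^d$ with $\dim E\le c_2d$, one can find a perfect matching whose difference matrix $D$ satisfies $\|Dz\|^2\ge c_2\|z\|^2$ on $E$.*

*Proof.* Let $v_j$ be the rows of an orthonormal basis matrix of $E$. For $J\subseteq[d]$, write $M_J=\sum_{j\in J}v_jv_j^\top$ and $s_J=\sum_{j\in J}v_j$. Then $M_{[d]}=I$, $s_{[d]}=0$ and $\|s_J\|^2\le|J|$. Put $B_{ab}=(v_a-v_b)(v_a-v_b)^\top$.

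Fix a small constant $\theta$, and assume $\dim E\le\gamma d$, where $\gamma$ is sufficiently small in terms of $\theta$. It suffices to find a partial matching with $\sum B_{ab}\succeq cI$, since completing it only adds positive semidefinite terms.

**Long rows.** The set $H=\{j:\|v_j\|^2>\theta\}$ has size at most $\gamma d/\theta$. The $d/2$ shortest rows have squared norm at most $2\gamma$, and so lie outside $H$. If $H\ne\emptyset$, give its members disjoint lists of these short rows, of a common power-of-two length at least $d/(4|H|)$.

Apply Lemma 8 with $L'=1$ to the matrices $v_bv_b^\top$. It selects a set $P$ of partners with $\|M_P\|\le4\gamma/\theta+C\sqrt\gamma$. Since $B_{ab}\succeq\frac12v_av_a^\top-v_bv_b^\top$, these pairs contribute at least $\frac12M_H-M_P$. If $H=\emptyset$, take $P=\emptyset$.

**Remaining rows.** Split $J=[d]\setminus(H\cup P)$ into equal halves $J_1,J_2$. Give each $a\in J_1$ the list of matrices $B_{ab}\oplus\theta e_be_b^\top$, for $b\in J_2$, padded with zeros to length $d/2$. The traces are at most $5\theta$. In the sum of list averages, the second block is at most $\theta I$. The first block is at most $2I$, and it equals
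$$\frac2d\Big(|J_1|M_J-s_{J_1}s_{J_2}^\top-s_{J_2}s_{J_1}^\top\Big)\succeq\Big(1-\frac{2|H|}d\Big)M_J-\frac{s_Js_J^\top}d\succeq M_J-\frac{4\gamma}\theta I,$$
because $s_J=-s_{H\cup P}$.

By Lemma 8 with $L'=1$, each $a$ chooses at most one $b$ so that the sum $\Gamma$ of the chosen $B_{ab}$ satisfies
$$M_J-(4\gamma/\theta+C\sqrt\theta)I\preceq\Gamma\preceq3I .$$
The second block shows that each $b$ is chosen at most $L$ times, for a power of two $L$ with $2\le L\le C/\sqrt\theta$.

Now give each $b$ the list of matrices $LB_{ab}$, over those $a$ that chose it, padded to length $L$. The list averages sum to $\Gamma$, and the traces are at most $C\sqrt\theta\le1$. Another application of Lemma 8 leaves a matching with
$$L\sum B_{ab}\succeq\Gamma-C\theta^{1/4}I\succeq M_J-I/4 .$$

Together, the two matchings contribute at least $(\frac34I-M_P)/L-M_P$. This is at least $I/(2L)$ when $\gamma$ is small. Take $c_2=\min\{\gamma,1/(2L)\}$. ∎

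## B Proofs from §5

### B.1 Proof of Lemma 1

Let $v_{j\ell}$ be row $j$ of $V_\ell$. For each $\ell$, add to the family the single column $f_\ell$ with entries $f_{j\ell}=\|v_{j\ell}\|/\sqrt{k_\ell}$, with size $1$ and tolerance $\delta_\ell$. These columns will control the traces. The enlarged family satisfies $\sum_\ell k_\ell/\delta_\ell^2\le N/4$.

Call $j$ *heavy* if $\sum_\ell\|v_{j\ell}\|^2/\delta_\ell^2>1$, and *light* otherwise. At most $N/4$ coordinates are heavy. Put
$$m_{a\ell}=\min\{N\|v_{a\ell}\|^2/k_\ell,\ \delta_\ell^{-2}\}\ \text{ for heavy }a,\qquad m_{a\ell}=1\ \text{ for light }a .$$
Then $\sum_{a\text{ heavy}}m_{a\ell}\le N$.

**The matching.** Fix $N/2$ light coordinates. Give each heavy $a$ the list, indexed by these coordinates $b$, of the matrices
$$e_be_b^\top\oplus\bigoplus_\ell m_{a\ell}\,v_{b\ell}v_{b\ell}^\top .$$
Each has trace at most $2$, because $b$ is light. In the sum of list averages, the first block is at most $I/2$ and the others are at most $2I$.

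By Lemma 8, we can shorten the lists to a common length $L'\le C$ while changing this sum by at most $1/2$ in norm. If the lists are already that short, we leave them as they are. The first block shows that each $b$ lies in at most $L'$ lists. Hall's theorem therefore gives distinct partners $b(a)$ from the shortened lists. The other blocks give
$$\sum_{a\text{ heavy}}m_{a\ell}\,v_{b(a)\ell}v_{b(a)\ell}^\top\preceq3L'I .$$
Pair the remaining light coordinates arbitrarily. Every pair $(a,b)$ now has $b$ light, and for each $\ell$,
$$\sum_{(a,b)}\big(v_{a\ell}v_{a\ell}^\top+m_{a\ell}v_{b\ell}v_{b\ell}^\top\big)\preceq CI. \tag{7}$$

**The signs.** Fix $\ell$ and drop it from the notation. If $R$ has rows $e_a+\xi_{ab}e_b$, then
$$H=\sum_{(a,b)}\xi_{ab}\,(v_av_b^\top+v_bv_a^\top).$$
Call a pair *exceptional* for $\ell$ if $a$ is heavy and $m_a=\delta^{-2}$. For such a pair,
$$\pm(v_av_b^\top+v_bv_a^\top)\preceq\delta\,(v_av_a^\top+m_av_bv_b^\top).$$
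By (7), the exceptional pairs contribute at most $C\delta$ in norm, whatever their signs.

For any other pair with $v_a,v_b\neq0$, write $v_av_b^\top+v_bv_a^\top=u_+u_+^\top-u_-u_-^\top$, where
$$u_\pm=\sqrt{\frac{\|v_a\|\|v_b\|}2}\Big(\frac{v_a}{\|v_a\|}\pm\frac{v_b}{\|v_b\|}\Big).$$
Give both terms the weight
$$\omega=\frac{k/N+\|v_b\|^2+\mathbb 1[a\text{ light}]\,\|v_a\|^2}{6\delta^2}.$$
For a fixed pair, these weights sum, over both terms and all $\ell$, to at most $\frac13(\frac14+1+1)\le1$. Moreover, $\|v_b\|^2\le6\delta^2\omega$ and $\|v_a\|^2\le6\delta^2m_a\omega$. Since $\|u_\pm\|^2\le2\|v_a\|\|v_b\|$, we get
$$\sum_\pm\frac{\|u_\pm\|^2}\omega u_\pm u_\pm^\top\preceq\frac2\omega\big(\|v_b\|^2v_av_a^\top+\|v_a\|^2v_bv_b^\top\big)\preceq12\delta^2\big(v_av_a^\top+m_av_bv_b^\top\big).$$

Divide the vectors belonging to $\ell$ by $\sqrt{\delta_\ell}$, and place different $\ell$ in orthogonal blocks. By (7), the right-hand side of Lemma 7 is then bounded by a constant. Thus one choice of signs gives $\|H_\ell\|\le C\delta_\ell$ for all $\ell$.

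**The traces.** We have
$$\operatorname{tr}H_\ell=k_\ell\sum_{(a,b)}\xi_{ab}\,\kappa_{ab\ell}\cdot2f_{a\ell}f_{b\ell},$$
where $\kappa_{ab\ell}\in[-1,1]$ is the cosine of the angle between $v_{a\ell}$ and $v_{b\ell}$. In the signing step, multiply the contribution of $(a,b)$ to the block of $f_\ell$ by $\kappa_{ab\ell}$. This only shortens the vectors $u_\pm$ and possibly flips their fixed signs, so all the estimates remain valid. That block then gives $|\operatorname{tr}H_\ell|\le C\delta_\ell k_\ell$. ∎

### B.2 Proof of Theorem 2

Let $C_0$ be the constant of Lemma 1. Take $\eta=1/(12C_0)$ and $c_1=\eta^2/20$. In the round with $N$ coordinates, (3) gives
$$\sum_{\ell:\,K_\ell<N}\frac{k_\ell}{\delta_\ell^2}\le\frac{c_1}{\eta^2}\sum_{K<N}\sqrt{KN}\le\frac{c_1N}{\eta^2}\sum_{j\ge1}2^{-j/2}\le\frac N8 .$$
Suppose inductively that $\|S_NV_\ell\|^2\le2$ and $\|S_NV_\ell\|_F^2\le2k_\ell$ for these $\ell$. Then Lemma 1 applies to the matrices $S_NV_\ell/\sqrt2$. The round changes $V_\ell^\top S_N^\top S_NV_\ell$ by at most $2C_0\delta_\ell$ in norm and by at most $2C_0\delta_\ell k_\ell$ in trace.

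Over all rounds with $N>K_\ell$, the quantities $2C_0\delta_\ell$ sum to at most
$$2C_0\eta\,\varepsilon_\ell\sum_{j\ge1}2^{-j/4}\le\varepsilon_\ell\le1 .$$
This maintains both inductive bounds and shows that request $\ell$ is met. ∎

### B.3 Proof of Theorem 3

Let $Y=(I-\mathbf 1\mathbf 1^\top/d)X$. Its singular values are at most those of $X$, and $Y^\top z=X^\top z$ for $z\perp\mathbf 1$. Choose an orthonormal basis of $\mathbf 1^\perp$ consisting of left singular vectors of $Y$, in decreasing order of singular value. Let $U_k$ hold the first $k$ of them. Obtain $D$ from Lemma 9, applied to the span of $U_{\lfloor c_2d\rfloor}$. Note that $\|D\|=\sqrt2$.

Fix a small constant $\gamma\le c_2$. For each level $K$ with $k=\lfloor\gamma K\rfloor\ge1$, put
$$Y'=(I-U_kU_k^\top)Y,\qquad\rho^2=\|Y'\|^2+\|Y'\|_F^2/k .$$
Make two requests on the $d/2$ differences:
$$\big(DU_k/\sqrt2,\ k,\ K/2,\ c_2/4\big),\qquad\big(DY'/(\sqrt2\rho),\ k,\ K/2,\ 1\big).$$
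Omit the second if $Y'=0$. Condition (3) holds when $\gamma$ is small. Run NESTAG and remove the signs as in §4. By Theorem 2, the matrix $T=S_{K/2}D$ satisfies
$$(TU_k)^\top TU_k\succeq\frac{c_2}2I,\qquad\|TY'\|\le2\rho .$$

Now fix $K$ and $w$. The part of $w$ that is constant on clusters is represented exactly, so we may assume $w=w^\perp$. In particular $w\perp\mathbf 1$.

Suppose $k\ge1$. Choose $g$ with $(TU_k)^\top g=U_k^\top w$ and $\|g\|\le\sqrt{2/c_2}\,\|w\|$. By (2), the vector $w'=T^\top g$ is orthogonal to $\mathbf 1$ and has the form $A_K^\top\tilde w$. Since $U_k^\top(w-w')=0$,
$$\|X^\top(w-w')\|=\|Y'^\top(w-w')\|\le\rho\|w\|+2\rho\|g\|\le C\rho\|w\| .$$
Finally, $\rho^2\le\frac3k\sum_{i>k/2}\sigma_i^2$ and $k\ge\gamma K/2$. This proves the bound with $c=\gamma/4$.

If $k=0$, then $K<1/\gamma$ and the sum in the theorem includes $\sigma_1^2$, so $\tilde w=0$ suffices. ∎

### B.4 Proof of Theorem 4

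Let $U$ hold the left singular vectors of $X$ with nonzero singular values, and put
$$V_\lambda=U\operatorname{diag}\Big(\sigma_i\big/\sqrt{\sigma_i^2+\lambda}\Big).$$
Then $\|V_\lambda\|\le1$ and $\|V_\lambda\|_F^2=d_\lambda$. Inequality (4) is equivalent to
$$\|V_\lambda^\top(S_K^\top S_K-I)V_\lambda\|\le\varepsilon .$$
The left-hand side is nonincreasing in $\lambda$, because increasing $\lambda$ multiplies $V_\lambda$ on the right by a contraction.

For each level $K$ and each power of two $m$ with $1\le m\le2cK$, let $\lambda(m)$ be the least $\lambda\ge0$ with $d_\lambda\le m$. Request $V_{\lambda(m)}$ at level $K$, with size $m$ and tolerance $B\sqrt{m/K}\log^\beta(K/m)$. Also request $V_{\lambda_K}$, with size $d_{\lambda_K}$ and tolerance $B\sqrt{d_{\lambda_K}/K}$.

If $c\le1/4$, the sum in (3) is at most
$$\frac K{B^2}\Big(1+\sum_{j\ge1}(j\log2)^{-2\beta}\Big).$$
Since $\beta>1/2$, this is at most $c_1K$ for large $B$. Then choose $c$ small enough that all tolerances are at most $1$, and apply Theorem 2.

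Given $\lambda$ with $1\le d_\lambda\le cK$, take the power of two $m\in[d_\lambda,2d_\lambda)$. Then $\lambda\ge\lambda(m)$, and monotonicity gives the claim. ∎

### B.5 Proof of Corollary 5

By Fenchel duality, $\alpha$ minimizes $F(u)=\mathcal L^*(u)+\|Xu\|^2/(2\lambda)$, and $F(\alpha)=-\mathrm{OPT}$. Since $\mathcal L^*$ is 1-strongly convex, $F$ is 1-strongly convex in the norm $|u|^2=\|u\|^2+\|Xu\|^2/\lambda$. Also $F(0)=-\inf\mathcal L\le0$, so $|\alpha|^2\le2\,\mathrm{OPT}$.

By (4), the dual objective for $S_KX$ is $\tilde F=F+Q$, where $Q$ is a quadratic form bounded in absolute value by $\varepsilon|u|^2/2$. Hence $\tilde F(\alpha)$ is within $\varepsilon\,\mathrm{OPT}$ of $-\mathrm{OPT}$. Moreover, $\tilde F$ is $\frac12$-strongly convex and has a subgradient at $\alpha$ of dual norm at most $\varepsilon|\alpha|$. It follows that
$$|\tilde\alpha-\alpha|\le2\varepsilon|\alpha|\le3\varepsilon\sqrt{\mathrm{OPT}},\qquad0\le\tilde F(\alpha)-\min\tilde F\le\varepsilon^2|\alpha|^2\le\varepsilon\,\mathrm{OPT}.$$
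Since $\min\tilde F=-\widetilde{\mathrm{OPT}}$, both claims follow. ∎

## C Proofs from §6

When $d=2K$, the matrix $S_K$ is a signed pairing up to row signs. If a set $F\subseteq\{2,\dots,d\}$ contains the partner of feature $1$, then its normalized indicator $u_F$ satisfies
$$|e_1^\top(S_K^\top S_K-I)u_F|=|F|^{-1/2}. \tag{8}$$

**Part (a).** Let $b_\ell=\lceil\varepsilon_\ell^{-2}\rceil-1$, so that $\frac34\varepsilon_\ell^{-2}\le b_\ell<\varepsilon_\ell^{-2}$. Then
$$\sum_\ell(k_\ell-1)b_\ell\ge\frac38\sum_\ell k_\ell/\varepsilon_\ell^2\ge d .$$
We can therefore partition $\{2,\dots,d\}$ into groups, giving each $\ell$ at most $k_\ell-1$ groups of size at most $b_\ell$. Let the columns of $V_\ell$ be $e_1$ and the normalized indicators of its groups. The partner of feature $1$ lies in a group of some $\ell$. By (8), the error for that request is at least $b_\ell^{-1/2}>\varepsilon_\ell$.

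**Part (b).** Partition $\{2,\dots,d\}$ into groups arranged in stages $j=1,\dots,h$. Stage $j$ has at most $2^j$ groups, each of size at most $\lceil d/(h2^j)\rceil\le2d/(h2^j)$. List $e_1$ and then the normalized group indicators, stage by stage. Let $X$ have these left singular vectors, with $\sigma_i=T^{-i}$.

Suppose the partner of feature $1$ lies in stage $j$. Let $m$ be the number of listed vectors through that stage, so that $2\le m<2^{j+1}\le C\sqrt K$. Take $\lambda=T^{-2m-1}$. As $T\to\infty$, the diagonal factors in $V_\lambda$ tend to $1$ for $i\le m$ and to $0$ for $i>m$. Thus $d_\lambda\to m$, and (8) shows that (4) requires
$$\varepsilon\ge(1-o(1))\sqrt{\frac{h2^j}{2d}}\ge(1-o(1))\sqrt{\frac{hm}{8K}} .$$
There are finitely many stages, so one large $T$ serves them all. Since $h=\frac12\log_2d$, the claim follows.

**Part (c).** Take $w=e_1$. If the tied model gives weight $t$ to the cluster of feature $1$, its squared error is at least $T^2(1-t)^2+(d/K-1)t^2$. The minimum over $t$ tends to $d/K-1$ as $T\to\infty$. ∎
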